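# Language Generation with Feedback: Exact Noise Tolerance and Query Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Mehrotra, and Velegkas (2026) proved that a collection is generable in the limit with mistake feedback exactly when it has a countable inner-cover, and that finitely many wrong feedback bits do no harm. We strengthen this theorem in two directions.

First, we determine all models of corrupted feedback under which it remains true. They are those whose corruption patterns can be separated from their complements by countably many closed sets. For corruption budgets we obtain a dichotomy: with $n/2-\omega(1)$ wrong bits among the first $n$, feedback keeps its full power, and with $n/2-O(1)$ it is worthless.

Second, we extend the characterization to generators that also have an arbitrary budget of membership queries, by replacing the sets of the cover with decision trees. Without mistake feedback the same condition is necessary, and it is sufficient given any surplus of queries that tends to infinity. The surplus cannot be dropped: element-based generation with one query per round is not closed under unions, so no covering condition characterizes it.

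## 1. Introduction

How reliable must a critic be for its verdicts to help a language generator? The model of Kleinberg & Mullainathan (2024) makes this question precise. An adversary lists the strings of an unknown language $K$ from a known collection $\mathcal L$. After each example the generator proposes a string, and from some round on every proposal must be an unseen member of $K$.

Hanneke et al. (2026) added a critic that reports whether each proposal was a mistake. Their main theorem says that generation is then possible if and only if $\mathcal L$ has a *countable inner-cover*: countably many infinite sets such that each language of $\mathcal L$ contains one of them. The same condition governs generators that ask one membership query per round and output infinite sets.

They left open two questions about the reach of this theorem. Their generator survives finitely many false reports, and they asked whether a vanishing fraction can be tolerated. They also showed that a generator with queries that outputs single strings can go beyond inner-covers, and asked what characterizes its power. We take up both questions.

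### 1.1. Our Results and Their Implications

**Corrupted feedback.** A noise model $\mathcal E$ is a family of sets of rounds. The adversary chooses $E\in\mathcal E$ and flips the feedback in the rounds of $E$. The generator must still make only finitely many mistakes.

**Informal Theorem 1.1** (see Theorems 3.1 and 3.2). *Countable inner-covers characterize generation under $\mathcal E$ if and only if some countable union of closed sets contains every member of $\mathcal E$ and the complement of none.*

*Suppose that up to $e(n)+O(1)$ of the first $n$ bits may be flipped. If $n-2e(n)$ is unbounded above, the characterization holds. Otherwise, the generable collections are exactly those generable with no feedback.*

Vanishing corruption is therefore tolerable, as is every rate below $1/2$. This uses the reliability of the examples: if they may be arbitrary, no infinite corruption is tolerable in general (Theorem 3.3).

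**Query budgets.** Suppose the generator outputs single strings and may ask $Q(n)$ queries in the first $n$ rounds. A *$Q$-tree* is a decision tree that has named $n+1$ distinct strings after $Q(n)$ queries, for every $n$. It covers $K$ if all strings it names lie in $K$ when its queries are answered according to $K$.

**Informal Theorem 1.2** (see Theorems 3.4 to 3.6). *A collection is generable with budget $Q$ and mistake feedback if and only if countably many $Q$-trees cover it. Without mistake feedback, this condition is necessary for budget $Q$ and sufficient for budget $Q+\omega(1)$. For $Q(n)=n$, it is not sufficient for budget $Q$.*

The case $Q\equiv0$ is the main theorem of Hanneke et al. (2026).

**Implications.** We determine exactly when one budget is as strong as another in the presence of mistake feedback (Corollary 3.8). We also characterize generation with boundedly many queries per round by ordinary decision-tree complexity (Corollary 3.9).

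### 1.2. Technical Overview

**Testing a cover element through noise.** If $C\not\subseteq K$, the first unseen element of $C$ is eventually one fixed invalid string. A generator committed to $C$ is thus always right or eventually always wrong. It receives negative reports on $E$ in the first case, and essentially on the complement of $E$ in the second. Separating closed sets tell these cases apart. Conversely, we extract such sets from any successful generator.

**Removing feedback at rate one half.** We consider a critic that approves every odd round, and must be truthful in the next round only if that approval was false. Once the generator has stopped erring, the critic's remaining reports are unconstrained. It can therefore be simulated without knowing the target.

**Recovering lost queries.** A generator that has tried a wrong tree starts the right one behind schedule. With mistake feedback it can catch up by using its outputs as extra queries. Without such feedback it may never catch up. In our counterexample, a countable family of decoys forces it to waste queries.

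### 1.3. Related Work

**Feedback in generation.** Charikar & Pabbaraju (2025) introduced the query model and characterized uniform generation in it. Butoi & Cotterell (2026) treat uniform generation with finitely many queries. Bai et al. (2026) showed that finitely many queries add no power, while one per round suffices for countable unions of uniformly generable collections. Mansouri et al. (2026) characterize stable and certifiable set-based generation with queries.

Our closest predecessor is Hanneke et al. (2026). We reuse their search through a cover and their device of feeding a generator its own outputs. Locking arguments go back to Blum & Blum (1975).

**Generation without feedback.** Li et al. (2026) characterized this model by finite witnesses. Our proof of Theorem 3.2 adapts their search through histories with unconfirmed outputs, adding a simulated critic. Hanneke et al. (2025) and Bai et al. (2026) showed that union-closedness fails without feedback. Their unions have countable inner-covers, so they become generable with queries.

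**Noise.** Raman & Raman (2025), Bai et al. (2026), and Mehrotra et al. (2025) corrupt the examples rather than the feedback. A threshold of $1/2$ is familiar from searching with lies (Spencer & Winkler, 1992). Our separation condition is known in descriptive set theory for ideals (Debs & Saint Raymond, 2009; Laczkovich & Recław, 2009), and the non-separable example in Section 3.1 comes from that literature.

## 2. Model and Preliminaries

**Notation.** The domain $\mathcal X$ is countably infinite and has a fixed listing, to which "first" refers. A language is an infinite subset of $\mathcal X$. An enumeration of $K$ is a sequence $x_1,x_2,\dots$ whose set of values is $K$. We write $S_n=\{x_1,\dots,x_n\}$ and $[n]=\{1,\dots,n\}$.

We give $2^{\mathbb N}$ the product topology, which is compact. A family $\mathcal F\subseteq 2^{\mathbb N}$ is closed if non-membership of a set $D$ is always determined by some finite part $D\cap[n]$.

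### 2.1. Language Generation in the Limit

In round $n$ the generator sees $x_n$. An *element-based* generator then outputs a string $z_n$, which is correct if $z_n\in K\setminus S_n$. A *set-based* generator outputs an infinite set, which is correct if it is contained in $K\setminus S_n$. In that case $z_n$ denotes the first element of the set.

A generator *generates* $\mathcal L$ if it is correct in all but finitely many rounds, for every $K\in\mathcal L$ and every enumeration of $K$. As in Hanneke et al. (2026), generators are deterministic, need not be computable, and may repeat their own outputs.

Every countable collection is generable (Kleinberg & Mullainathan, 2024). The general criterion is as follows.

**Fact 2.1** (Li et al., 2026, Theorem 2.3). *$\mathcal L$ has an element-based generator without feedback if and only if there are finite sets $W_K\subseteq K$ with the following property. For every finite $S$, the family $\{K\in\mathcal L:W_K\subseteq S\subseteq K\}$ is empty or has infinite intersection.*

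Outputting this intersection minus $S$ gives a set-based generator. So the two types have equal power without feedback.

### 2.2. Language Generation with Feedback

With *mistake feedback*, the generator receives $b_n=\mathbb 1\{z_n\in K\setminus S_n\}$ after round $n$.

**Fact 2.2** (Hanneke et al., 2026, Theorems 3.1, 3.2 and 3.4). *Each of the following is equivalent to having a countable inner-cover: element-based generability with mistake feedback, set-based generability with mistake feedback, and set-based generability with one membership query per round.*

**Definition 1** (Corrupted feedback). *A* noise model *is a nonempty family $\mathcal E\subseteq2^{\mathbb N}$ that is closed under adding or removing finitely many rounds. A generator* $\mathcal E$-generates *$\mathcal L$ if, for every $E\in\mathcal E$, it generates $\mathcal L$ when it receives $b_n\oplus\mathbb 1\{n\in E\}$ in place of $b_n$.*

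Since generators are deterministic, this includes adversaries that choose $E$ adaptively. We call a reported $0$ a *complaint*. If $M=\{n:b_n=0\}$, the set of rounds with complaints is $R=M\triangle E$. Taking first elements turns a set-based generator into an element-based one that receives the same feedback.

**Definition 2** (Query budget). *A* budget *is a nondecreasing function $Q:\mathbb N\cup\{0\}\to\mathbb N\cup\{0\}$ with $Q(0)=0$. A generator with budget $Q$ is element-based. In round $n$, between seeing $x_n$ and producing $z_n$, it adaptively asks $Q(n)-Q(n-1)$ membership queries to $K$.*

The model of Charikar & Pabbaraju (2025) is $Q(n)=n$ without mistake feedback. In all results on budgets, answers and feedback are uncorrupted.

## 3. Our Results

**Outline of this Section.** Section 3.1 defines the two conditions behind our characterizations. Sections 3.2 and 3.3 state the theorems, and Section 3.4 gives consequences. All proofs are in Appendix A.

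### 3.1. Separable Noise and Adaptive Inner-Covers

**Definition 3** (Separable noise). *A noise model $\mathcal E$ is* separable *if there are closed families $\mathcal F_1,\mathcal F_2,\dots$ such that every $E\in\mathcal E$ satisfies*
$$E\in\bigcup_k\mathcal F_k\qquad\text{and}\qquad \mathbb N\setminus E\notin\bigcup_k\mathcal F_k .$$

Three examples illustrate the condition.

- The sets $E$ with $n-2|E\cap[n]|\to\infty$ form a separable model. Take $\mathcal F_k=\{D:n-2|D\cap[n]|\ge-k\text{ for all }n\}$. This one model contains every set of upper density below $1/2$.
- For a fixed infinite $A\subseteq\mathbb N$, the sets with $E\cap A$ finite form a separable model. Take $\mathcal F_k=\{D:D\cap A\subseteq[k]\}$. Here the corruption may have density one.
- Partition $\mathbb N$ into infinite blocks $B_1,B_2,\dots$. Let $\mathcal E$ consist of the sets that meet all but finitely many blocks finitely. No two members cover $\mathbb N$, yet $\mathcal E$ is not separable.

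To verify the last claim, suppose the closed families $\mathcal F_k$ contain no complement of a member. We fix longer and longer finite prefixes of a set. At stage $k$, extend the current prefix by taking exactly the later rounds outside $B_1\cup\dots\cup B_k$. This is the complement of a member, so some longer prefix of it has no extension in $\mathcal F_k$. Keep that prefix. The limit set meets every block finitely and lies in no $\mathcal F_k$.

**Definition 4** (Adaptive inner-cover). *A* $Q$-tree *$T$ consists of a query map $y:\{0,1\}^*\to\mathcal X$ and maps $w_n:\{0,1\}^{Q(n)}\to\mathcal X$ for $n\ge0$. For every $\alpha\in\{0,1\}^{\mathbb N}$, the strings $w_n(\alpha_{1:Q(n)})$ must be pairwise distinct.*

*A language $K$ determines answers $\alpha_{j+1}=\mathbb 1\{y(\alpha_{1:j})\in K\}$, and hence the set*
$$T(K)=\{w_n(\alpha_{1:Q(n)}):n\ge0\}.$$
*A* countable $Q$-adaptive inner-cover *of $\mathcal L$ is a countable family of $Q$-trees such that each $K\in\mathcal L$ satisfies $T(K)\subseteq K$ for some $T$ in the family.*

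For $Q\equiv0$, a tree is just a listed infinite set, and we recover countable inner-covers. For an example with $Q(n)=n$, take all $K\subseteq\mathbb N$ that meet every pair $\{2j+1,2j+2\}$, $j\ge0$. Two trees cover this collection. Each fixes $w_0\in\{1,2\}$ and spends one query on every later pair.

### 3.2. Characterization with Corrupted Mistake Feedback

Identify $\mathcal X$ with $\mathbb N\times\mathbb N$. Let $\mathcal L_{\rm col}$ consist of all languages that contain some column $\{i\}\times\mathbb N$. The columns form a countable inner-cover of it.

**Theorem 3.1** (Characterization of tolerable noise). *For a noise model $\mathcal E$ and either type of generator, the following are equivalent.*

1. *$\mathcal E$ is separable.*
2. *The $\mathcal E$-generable collections are exactly those with a countable inner-cover.*
3. *$\mathcal L_{\rm col}$ is $\mathcal E$-generable.*

When the noise is limited by a counting function, we can also describe what happens beyond the threshold. For $e:\mathbb N\to[0,\infty)$, let
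$$\mathcal E_e=\Big\{E:\sup_n\big(|E\cap[n]|-e(n)\big)<\infty\Big\}.$$

**Theorem 3.2** (All-or-nothing threshold). *For either type of generator and every collection $\mathcal L$:*

1. *If $\sup_n(n-2e(n))=\infty$, then $\mathcal L$ is $\mathcal E_e$-generable if and only if it has a countable inner-cover.*
2. *Otherwise, $\mathcal L$ is $\mathcal E_e$-generable if and only if it is generable without feedback.*

Together with Fact 2.1, this characterizes $\mathcal E_e$-generability for every function $e$.

Our generator repeats a string until the examples confirm it or the reports rule out its current hypothesis. Both repetition and some reliability of the examples are necessary.

**Theorem 3.3** (Limits of robustness). *Let $\mathcal E$ be a noise model containing $\emptyset$ and some infinite set. No element-based generator that $\mathcal E$-generates $\mathcal L_{\rm col}$ has either of the following properties.*

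1. *It never repeats an output.*
2. *It also succeeds when the examples are an arbitrary sequence of strings.*

Hanneke et al. (2026) tolerate finite corruption together with arbitrary examples. Part 2 shows that finiteness is optimal in that setting.

### 3.3. Characterization with Queries

**Theorem 3.4** (Characterization for every budget). *For every budget $Q$, a collection is generable with budget $Q$ and mistake feedback if and only if it has a countable $Q$-adaptive inner-cover.*

In particular, each of these models is closed under countable unions.

**Theorem 3.5** (Queries alone). *Consider generators without mistake feedback.*

1. *If $\mathcal L$ is generable with budget $Q$, it has a countable $Q$-adaptive inner-cover.*
2. *If $\mathcal L$ has such a cover, it is generable with every budget $Q'$ satisfying $Q'(n)-Q(n)\to\infty$.*

One extra query on an arbitrarily sparse infinite set of rounds thus closes the gap. For instance, $\mathcal L$ is generable with some budget $n+o(n)$ if and only if it has a countable adaptive inner-cover for some budget $n+o(n)$. At exactly one query per round, the gap is real.

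**Theorem 3.6** (One query per round is not union-closed). *There are collections $\mathcal L_1,\mathcal L_2$ such that, without mistake feedback:*

1. *$\mathcal L_1$ is generable with one query per round and no mistakes;*
2. *$\mathcal L_2$ is countable, and hence generable with no queries;*
3. *$\mathcal L_1\cup\mathcal L_2$ is not generable with one query per round.*

This union has a countable $Q$-adaptive inner-cover for $Q(n)=n$. More generally, any condition of the form "$\mathcal L$ is covered by countably many collections of a prescribed kind" is preserved by unions. So no such condition characterizes the one-query model.

### 3.4. Implications of Our Characterizations

**Corollary 3.7** (Corrupted answers). *Let $\mathcal E$ be separable. Suppose a set-based generator asks one query per round, and the answers are flipped on some $E\in\mathcal E$. Then the generable collections are exactly those with a countable inner-cover.*

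**Corollary 3.8** (Comparing budgets). *With mistake feedback, budget $Q'$ generates every collection that budget $Q$ does if and only if $\sup_n(Q(n)-Q'(n))<\infty$. If the supremum is infinite, some separating collection is generable with budget $Q$, no mistake feedback, and no mistakes.*

In particular, $q+1$ queries per round are strictly stronger than $q$.

For a collection $\mathcal H$, let $D_{\mathcal H}(m)$ be the least depth of a membership-query decision tree that outputs $m$ distinct members of every $K\in\mathcal H$.

**Corollary 3.9** (Boundedly many queries per round). *With or without mistake feedback, the following are equivalent.*

1. *$\mathcal L$ is generable with budget $Q(n)=qn$ for some integer $q$.*
2. *There are an integer $c$ and a decomposition $\mathcal L=\bigcup_{i\in\mathbb N}\mathcal H_i$ with $D_{\mathcal H_i}(m)\le cm$ for all $i$ and $m$.*

## 4. Conclusion

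The inner-cover characterization survives exactly the separable noise models, and it extends to every query budget once sets are replaced by trees.

Two questions remain. For exactly one query per round without mistake feedback, we have bounded the generable collections from both sides and ruled out covering conditions, but we have not given an exact criterion. We also do not characterize the generable collections for non-separable noise models in general.

# A. Proofs

## A.1. Proof of Theorem 3.1 (Characterization of Tolerable Noise)

We first attach closed sets to a generator. Let $\mathcal G$ be an element-based generator that $\mathcal E$-generates $\mathcal L_{\rm col}$, and write $V_i=\{i\}\times\mathbb N$.

A *state* is a triple $(\sigma,r,N)$, where $\sigma\in\mathcal X^t$ for some $t\ge0$, $r\subseteq[t]$, and $N$ is a finite set disjoint from $V_1$ and from the entries of $\sigma$. There are countably many states. Running $\mathcal G$ on $\sigma$ with complaints $r$ gives outputs $z_1,\dots,z_t$. Put
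$$A=(V_1\cup\{z_1,\dots,z_t\})\setminus N .$$
Let $\mathcal F(\sigma,r,N)$ be the family of all $D\subseteq\mathbb N$ with the following property: on every example sequence that begins with $\sigma$ and avoids $N$, with complaints $r\cup(D\setminus[t])$, the outputs satisfy $z_n\in A\setminus S_n$ for all $n>t$.

A violation depends on finitely many bits of $D$, so this family is closed.

**Lemma A.1.** *Every $E\in\mathcal E$ belongs to $\mathcal F(\sigma,r,N)$ for some state.*

*Proof.* Suppose $E$ belongs to none. Starting from the empty state, we build states with the following invariant: $r$ is the set of complaints in the run on $\sigma$ with target $\mathcal X\setminus N$ and corruption $E$.

Since $E\notin\mathcal F(\sigma,r,N)$, some continuation avoiding $N$, with complaints $r\cup(E\setminus[t])$, has a first round $n>t$ with $z_n\notin A\setminus S_n$. The rounds strictly between $t$ and $n$ are correct for $\mathcal X\setminus N$. Hence the complaints before round $n$ are those required by the invariant.

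If $z_n\notin N\cup S_n$, add $z_n$ to $N$. In this case $z_n$ was outside $A\cup N$, a set that contains $V_1$ and all earlier outputs. So $N$ stays disjoint from $V_1$ and from the examples so far, and the correctness of earlier rounds is unchanged.

In either case, round $n$ is now a mistake. Continue the run with target $\mathcal X\setminus N$ and corruption $E$ through round $n+1$, presenting the first unseen string outside $N$. This gives the next state.

Let $K$ be the complement of the union of all the sets $N$. It contains $V_1$, so $K\in\mathcal L_{\rm col}$. The examples enumerate $K$, the corruption is $E$, and there are infinitely many mistakes. This is a contradiction. $\square$

*Proof of Theorem 3.1.* Statement 2 clearly implies statement 3. We prove the other two implications.

**Part 1 (1 implies 2).** Suppose $\mathcal L$ is $\mathcal E$-generable. Given true feedback, a generator can itself flip the bits on a fixed member of $\mathcal E$. So $\mathcal L$ has a countable inner-cover by Fact 2.2.

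Conversely, let $C_1,C_2,\dots$ be an inner-cover, and let $\mathcal F_1,\mathcal F_2,\dots$ witness separability. The generator goes through a list of all pairs $(i,k)$, devoting one phase to each. In the phase for $(i,k)$ it outputs $C_i\setminus S_n$, or the first element of this set. If the phase began in round $t$, it ends after the first round $n$ for which
$$\text{no } D\in\mathcal F_k \text{ satisfies } D\cap[t,n]=R\cap[t,n].$$

Fix $K\in\mathcal L$, an enumeration, and $E\in\mathcal E$. Some pair has $C_i\subseteq K$ and $E\in\mathcal F_k$. If its phase is reached, it never ends, because $R$ agrees with $E$ throughout it. So there is a last phase, say for $(i,k)$, beginning in round $t$. By compactness, some $D\in\mathcal F_k$ agrees with $R$ on all of $[t,\infty)$.

Suppose $C_i\not\subseteq K$, and let $x$ be the first element of $C_i\setminus K$. Its finitely many predecessors in $C_i$ all appear as examples. From then on $z_n=x$ in this phase, so $M$ is cofinite. Thus $D$ differs finitely from $\mathbb N\setminus E$. It is therefore the complement of a member of $\mathcal E$, contradicting $D\in\mathcal F_k$.

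Hence $C_i\subseteq K$, and every output of the last phase is correct.

**Part 2 (3 implies 1).** We may assume the generator is element-based. By Lemma A.1, it suffices to show that no $\mathcal F(\sigma,r,N)$ contains a set $D=\mathbb N\setminus E$ with $E\in\mathcal E$.

Suppose one does. Choose a column $V_j$ disjoint from $A\cup N$. Let $K$ consist of $V_j$ and the entries of $\sigma$, and enumerate it starting with $\sigma$. Supply the complaints $R=r\cup(D\setminus[t])$.

Every output after round $t$ lies in $A\setminus S_n$, which is disjoint from $K$. So $M$ is cofinite, and the corruption $R\triangle M$ differs finitely from $E$. The run is therefore allowed by $\mathcal E$, and the generator fails on it. $\square$

## A.2. Proof of Theorem 3.2 (All-or-Nothing Threshold)

**Part 1.** The model $\mathcal E_e$ is the union of the closed families
$$\{D:|D\cap[n]|\le e(n)+k\text{ for all }n\},\qquad k\in\mathbb N .$$
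If it contained both a set and its complement, adding the two inequalities would bound $n-2e(n)$ from above. So $\mathcal E_e$ is separable, and Theorem 3.1 applies.

**Part 2.** Now $e(n)\ge n/2-O(1)$. Thus $\mathcal E_e$ contains every set with at most one element in each pair $\{2i-1,2i\}$.

A generator can always ignore feedback. For the converse, let $\mathcal G$ be an element-based generator that $\mathcal E_e$-generates $\mathcal L$. We construct an element-based generator without feedback. The set-based case then follows from the remark after Fact 2.1.

**Step 1 (Records).** A *record* is a finite sequence of triples $(x,x',b)\in\mathcal X^2\times\{0,1\}$. Its $i$-th triple specifies rounds $2i-1$ and $2i$: the examples are $x,x'$ and the reported bits are $1,b$. A record determines the outputs of $\mathcal G$ in all its rounds. Fix a listing of all records.

For $A\subseteq\mathcal X$, call round $n$ of a record *$A$-wrong* if $z_n\notin A\setminus S_n$, where $S_n$ refers to the record. The record is *$A$-admissible* if

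- all its examples lie in $A$, and
- whenever round $2i-1$ is $A$-wrong, the bit in round $2i$ is truthful for $A$, that is, it equals $0$ exactly when round $2i$ is $A$-wrong.

In such a record, at most one report in each pair of rounds is false for $A$.

Let $a_j(A)$ be the $j$-th element of $A$. A *$j$-successor of $\rho$ for $A$* is an $A$-admissible proper extension of $\rho$ whose first new example is $a_j(A)$ and whose last odd round is $A$-wrong. Let $\rho_0(A)$ be the empty record. Let $\rho_j(A)$ be the first $j$-successor of $\rho_{j-1}(A)$ in the listing, as long as one exists.

**Step 2 (The generator).** For finite nonempty $S$, the record $\rho_j(S)$ exists for all $j\le|S|$. Indeed, append $a_j(S)$ and then all of $S$, using truthful bits in the even rounds. Pad with repeated examples so that all of $S$ has appeared by the last odd round. That round is $S$-wrong.

Let $g(S)$ be the output in the last odd round of $\rho_{|S|}(S)$. The new generator outputs $g(S)$ when the set of examples it has seen is $S$.

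**Step 3 (Correctness).** Fix $K\in\mathcal L$. The chain $\rho_j(K)$ stops at some index $J$. Otherwise its union would be a run on an enumeration of $K$, with corruption in $\mathcal E_e$ and infinitely many mistakes.

Consider the finitely many records that are listed no later than one of $\rho_1(K),\dots,\rho_J(K)$. Let $W$ consist of the first $J+1$ elements of $K$, together with every member of $K$ that is an example or output of one of these records.

Let $S$ be finite with $W\subseteq S\subseteq K$. On these records, wrongness and admissibility are the same for $S$ as for $K$. Also $a_j(S)=a_j(K)$ for $j\le J+1$. By induction, $\rho_j(S)=\rho_j(K)$ for $j\le J$. Since $|S|>J$, the record $\tau=\rho_{|S|}(S)$ properly extends $\rho_J(K)$, and its first new example is $a_{J+1}(K)$.

Suppose some odd round of $\tau$ after $\rho_J(K)$ is $K$-wrong. Cut $\tau$ after the triple containing the first such round, and make the final bit truthful for $K$. This changes no output. The result is $K$-admissible, since the other new odd rounds are correct for $K$ and impose no constraint. It is thus a $(J+1)$-successor of $\rho_J(K)$ for $K$, contradicting the choice of $J$.

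So the last odd round of $\tau$ is $S$-wrong but not $K$-wrong. This means $g(S)\in K\setminus S$. Every enumeration of $K$ eventually includes $W$, which completes the proof. $\square$

## A.3. Proof of Theorem 3.3 (Limits of Robustness)

Let $\mathcal G$ be a generator that $\mathcal E$-generates $\mathcal L_{\rm col}$ and has one of the two properties. Let $E\in\mathcal E$ be infinite. By Lemma A.1, $\emptyset\in\mathcal F(\sigma,r,N)$ for some state of length $t$. Choose a column $V_j$ disjoint from $A\cup N$.

Run $\mathcal G$ on $\sigma$ with complaints $r$, and never complain again. Continue the examples as follows.

- Under property 1, alternate between the next element of $V_j$ and the oldest unpresented output $z_n$ with $n>t$ and $n\notin E$. Use an element of $V_j$ when no such output is waiting.
- Under property 2, take $x_{t+1}\in V_j$, and $x_{n+1}=z_n$ for $n>t$.

By induction, the examples avoid $N$ and $z_n\in A\setminus S_n$ for all $n>t$. In both cases these outputs are pairwise distinct.

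Let $K$ consist of the entries of $\sigma$, the column $V_j$, and the strings $z_n$ with $n>t$ and $n\notin E$. Under property 1, the examples enumerate $K$. In both cases, a round $n>t$ is a mistake exactly when $n\in E$.

The corruption $r\triangle M$ therefore differs finitely from $E$ and belongs to $\mathcal E$. Since $E$ is infinite, $\mathcal G$ fails. $\square$

## A.4. Proofs of Theorems 3.4 and 3.5 (Characterization with Queries)

**Part 1 (A generator yields a cover).** Let $\mathcal G$ generate $\mathcal L$ with budget $Q$ and mistake feedback. This includes generators that ignore the feedback, so it gives necessity in both theorems.

For each repetition-free $\sigma\in\mathcal X^t$ with $t\ge1$, and each $\beta\in\{0,1\}^{t-1}$, define a tree $T_{\sigma,\beta}$ by simulating $\mathcal G$:

- The first $t$ examples are $\sigma$.
- For $n\ge t$, the next example is $x_{n+1}=z_n$. If $z_n\in S_n$, the first string outside $S_n$ is used instead.
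- The feedback is $\beta$ followed by ones.
- The queries of the tree are those of $\mathcal G$, followed by arbitrary queries if $Q$ is bounded.

Put $w_n=x_{n+1}$. These strings are distinct, and $w_n$ is determined by the first $Q(n)$ answers. We have thus defined countably many $Q$-trees.

Fix $K\in\mathcal L$. There is a nonempty repetition-free $\sigma$ over $K$ such that $\mathcal G$ is correct in the last round of every repetition-free extension of $\sigma$ over $K$, including $\sigma$ itself. If not, we could alternately append the first unseen element of $K$ and extend to a mistake. That would give an enumeration with infinitely many mistakes.

Let $\beta$ be the true feedback in the first $|\sigma|-1$ rounds on $\sigma$. Answer the queries of $T_{\sigma,\beta}$ according to $K$. By induction, the simulation is a true run on a repetition-free sequence over $K$, and all its outputs from round $|\sigma|$ on are correct. Hence $T_{\sigma,\beta}(K)\subseteq K$.

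**Part 2 (A cover suffices with mistake feedback).** Let $T_1,T_2,\dots$ be the cover. The generator keeps a current tree, initially $T_1$, and the number $d$ of answers collected for it. In round $n$ it uses all its queries to advance the current tree. It then acts as follows.

- If $d<Q(n)$, it outputs the tree's next query $y$. We have $y\in K$ exactly when $y\in S_n$ or $b_n=1$, so this yields one more answer.
- If $d=Q(n)$, it knows $w_0,\dots,w_n$ and outputs one that is outside $S_n$. If $b_n=0$, it moves to the next tree and resets $d$ to $0$.

A tree with $T(K)\subseteq K$ is never abandoned, so some tree is the last one used. For that tree, the lag $Q(n)-d$ drops by one in every round of the first kind and never increases. Eventually all rounds are of the second kind. They are all correct, because the tree is not abandoned. This proves Theorem 3.4.

**Part 3 (A cover suffices with surplus queries).** Choose $n_k$ such that $Q'(n)-Q(n)\ge2k$ for all $n\ge n_k$. Reserve an infinite sequence of query slots as *audits*, the $k$-th in a round at least $n_k$.

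Let $h(n)$ count the audits through round $n$. Whenever $h(n)\ge1$, we have $h(n)\le(Q'(n)-Q(n))/2$. Therefore
$$Q'(n)-h(n)-Q(n)\to\infty. \tag{1}$$

The other slots advance the current tree. An audit queries the known, unaudited string $w_m$ of that tree with least index, if there is one. A negative audit moves the generator to the next tree. The output is a known $w_m\notin S_n$ whenever one exists, and is arbitrary otherwise.

A tree that covers $K$ is never abandoned, so again some tree $T$ is the last one used. Only finitely many slots were spent before it. By (1), its strings $w_0,\dots,w_n$ are known in round $n$ for all large $n$, and one of them is outside $S_n$. Every $w_m$ is eventually audited and passes, so $T(K)\subseteq K$. All late outputs are therefore correct. $\square$

## A.5. Proof of Theorem 3.6 (Failure of Union-Closedness)

Let $\mathcal X=\{\star\}\cup\{u_s,v_s:s\in\{0,1\}^*\}$. We say that $u_t$ and $v_t$ lie *below* $s$ if $t$ extends $s$, allowing $t=s$.

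The *path* of a set $K$ starts at the empty word. It moves from $s$ to $s1$ if $u_s\in K$, and to $s0$ otherwise. Define
$$\mathcal L_1=\{K:\star\in K,\text{ and }K\cap\{u_s,v_s\}\ne\emptyset\text{ for every }s\text{ on the path of }K\},$$
$$\mathcal L_2=\big\{B\cup\{v_{s0^j}:j\ge0\}:B\subseteq\mathcal X\text{ finite},\ s\in\{0,1\}^*\big\}.$$

The collection $\mathcal L_2$ is countable. For $\mathcal L_1$, query $u_s$ along the path. Each answer identifies a new member, either $u_s$ or $v_s$. Together with $\star$, this gives $n+1$ members in round $n$, so the generator never needs to err.

Suppose now that $\mathcal G$ generates $\mathcal L_1\cup\mathcal L_2$ with one query per round. All runs below have pairwise distinct examples. A run *fits* $K$ if its examples lie in $K$ and its answers are true for $K$.

**Step 1 (Locking on $\mathcal L_1$).** A *position* consists of a finite run $\rho$ and finite sets $P,N$. The set $P$ contains the examples and positively answered queries of $\rho$, and $N$ contains its negatively answered queries. We require at least one *compatible* language, meaning some $K\in\mathcal L_1$ with $P\subseteq K$ and $K\cap N=\emptyset$.

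We claim that some position has the following property.

> **(L)** If an extension of $\rho$ fits a compatible $K$, then all its outputs after $\rho$ are correct for $K$.

Suppose not, and build positions in stages from the empty one. At stage $j$, take a compatible $K_j$ and a finite extension that fits it and contains a new mistake. Extend further, still fitting $K_j$, until all members of $K_j$ among the first $j$ strings of $\mathcal X$ have been presented. Record in $P,N$ the membership in $K_j$ of these $j$ strings and of all examples, queries and outputs so far.

Let $K$ be the union of the sets $P$. Non-membership in $\mathcal L_1$ is witnessed by finitely many strings, so $K\in\mathcal L_1$. The limit run fits and enumerates $K$, and it has infinitely many mistakes. This contradiction proves the claim.

Fix a position satisfying (L) and a compatible $K_0$. Choose $s$ on the path of $K_0$ so that no string of $P\cup N$ lies below $s$. Record in $P,N$ the membership in $K_0$ of $\star$, and of $u_t,v_t$ for every proper prefix $t$ of $s$. This preserves (L).

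Now any set that contains $P$ and avoids $N$ has a path through $s$, and meets the requirement of $\mathcal L_1$ before $s$. For $j\ge0$, put
$$c_j=v_{s0^j},\qquad U_j=\{u_{s0^j}\}\cup\{\text{strings below }s0^j1\}.$$
The sets $U_j$ and $\{c_j\}$ partition the strings below $s$. The language $K^*=P\cup\{c_j:j\ge0\}$ is compatible and disjoint from every $U_j$.

**Step 2 (An unqueried region restricts the output).**

*Claim. Suppose a finite proper extension of $\rho$ fits a compatible $K$ disjoint from $U_0\cup\dots\cup U_j$, and no string of $U_j$ has been queried. Let $Y$ be its set of positively answered queries. Then its last output lies in $P\cup Y\cup\{c_0,\dots,c_{j-1}\}$.*

The path of $K$ passes through $s0^{j+1}$, so $c_0,\dots,c_j\in K$. Let $S$ be the set of examples of the extension, and put
$$\widehat K=P\cup Y\cup S\cup\{c_0,\dots,c_{j-1}\}\cup\{u_{s0^j1^i}:i\ge0\}.$$
Then $\widehat K\subseteq K\cup U_j$, so $\widehat K$ avoids $N$ and all negatively answered queries. Its path reaches $s0^j$ and takes only $1$-steps afterwards. Hence $\widehat K$ is compatible, and the run fits it. By (L), the last output lies in $(K\cap\widehat K)\setminus S$. Since $K\cap U_j=\emptyset$, the claim follows.

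**Step 3 (The decoys force queries to the strings $c_j$).** We show that every finite extension $\rho'$ of $\rho$ that fits $K^*$ can be extended, still fitting $K^*$, so that some $c_j$ is queried in a new round.

Suppose $\rho'$ cannot be so extended. Let $B$ consist of $P$ and the examples and positively answered queries of $\rho'$. Choose $m\ge|B|$ larger than every $j$ with $c_j\in B$, and let
$$K'=B\cup\{c_j:j\ge m\}\in\mathcal L_2 .$$
Continue $\rho'$ by presenting the rest of $B$ and then $c_m,c_{m+1},\dots$, answering according to $K^*$. This enumerates $K'$. The run also fits $K'$, because $K^*\setminus K'$ consists of strings $c_j$ that are never queried. All positively answered queries lie in $B$.

In round $n>|B|$, some $U_j$ with $j\le n$ is still unqueried. By Step 2 applied to $K^*$, the output lies in $B\cup\{c_0,\dots,c_{n-1}\}$. But
$$S_n=B\cup\{c_m,\dots,c_{m+n-|B|-1}\},$$
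and since $m\ge|B|$, this includes every member of $K'$ in that set. So $\mathcal G$ errs on $K'$ in every such round, a contradiction.

**Step 4 (The wasted queries cannot be recovered).** By Step 3, there is a proper extension $\rho'$ of $\rho$ that fits $K^*$ and has at least $|P|$ rounds in which some $c_j$ is queried. Choose $\ell$ so large that nothing below $s0^\ell$ has been presented or queried in $\rho'$.

We continue $\rho'$ while maintaining a word $p$ and a finite set $A$. Initially
$$p=s0^\ell,\qquad A=P\cup\{c_0,\dots,c_{\ell-1}\}.$$
In each round, present an unpresented element of $A$, in order of arrival in $A$. Answer the query positively exactly when it lies in $A$. If the query lies below $p$, also make a *move*:

- If the query is $u_p$ or lies below $p1$, add $v_p$ to $A$ and replace $p$ by $p0$.
- Otherwise, add $u_p$ to $A$ and replace $p$ by $p1$.

At the end of $\rho'$, and after each later round, no string below $p$ has been queried or belongs to $A$. Moreover, no negatively answered query ever enters $A$. So the run fits both
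$$A\cup\{v_{p0^i}:i\ge0\}\qquad\text{and}\qquad A\cup\{u_{p1^i}:i\ge0\}.$$
Both languages are compatible and disjoint from $U_0\cup\dots\cup U_{\ell-1}$, and their intersection is $A$.

By (L), $z_n\in A\setminus S_n$. So an example is always available for the next round. Since $S_n\subseteq A$, we also get
$$n+1\le|A|=|P|+\ell+(\text{number of moves through round }n).$$
Thus at most $|P|+\ell-1$ rounds of the entire infinite run, counting those of $\rho'$, have no move.

The rounds without a move include the $|P|$ rounds of $\rho'$ that query some $c_j$, and every round that queries $U_0\cup\dots\cup U_{\ell-1}$. Hence some $U_j$ with $j<\ell$ is never queried. They also include every round with a positive answer. Hence the set $Y$ of all positively answered queries is finite.

By Step 2, all outputs after $\rho'$ lie in the finite set $P\cup Y\cup\{c_0,\dots,c_{j-1}\}$. Every string of this set enters $A$ and is eventually presented. From then on $z_n\in S_n$, contradicting (L). $\square$

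## A.6. Proofs of Corollaries 3.7 to 3.9 (Implications)

*Proof of Corollary 3.7.* For sufficiency, run the generator of Section A.1 and query the first element of $C_i\setminus S_n$. The true answer equals the true mistake bit, so the analysis is unchanged. For necessity, flip true answers on a fixed member of $\mathcal E$ and apply Fact 2.2. $\square$

*Proof of Corollary 3.8.* Suppose $Q\le Q'+c$ for an integer $c\ge0$. Fixing the first $c$ answers of a $Q$-tree in advance gives a $Q'$-tree. Doing this in all $2^c$ ways turns a countable $Q$-adaptive inner-cover into a countable $Q'$-adaptive one. Theorem 3.4 then applies.

Now suppose $Q-Q'$ is unbounded above. Take a rooted tree in which every node of depth $n-1$ has $Q(n)-Q(n-1)+1$ children. Let $\mathcal X$ be its set of nodes and $\mathcal L$ its set of infinite branches. With budget $Q$, the generator finds the target's node of depth $n$ in round $n$. It then knows $n+1$ members, so it never errs.

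We claim that for every node $p$ and every $Q'$-tree $T$, there is a proper descendant $p'$ of $p$ such that $T$ covers no branch through $p'$. Applying the claim successively to countably many trees gives a branch that none of them covers. By Theorem 3.4, this finishes the proof.

To prove the claim, let $p$ have depth $d$, and choose $n$ with $Q(n)-Q(d)>Q'(n)$. Keep a current node, initially $p$, with all its children *live*. Answer the first $Q'(n)$ queries of $T$ by these rules:

- Say yes to the current node and its ancestors, and no to everything else.
- If a query lies in the subtree of a live child, kill that child.
- Whenever exactly one child is live, move to it and make all its children live.

Reaching depth $n$ takes $Q(n)-Q(d)$ kills. So the process ends at depth less than $n$, with at least two live children. Every branch through a live child agrees with the answers, and therefore yields the same $w_0,\dots,w_n$.

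At most $n$ of these strings are the current node or its ancestors. Any remaining one lies in the subtree of at most one live child. Take $p'$ to be a live child whose subtree omits it. $\square$

*Proof of Corollary 3.9.* If budget $qn$ suffices, Theorem 3.4 gives covering trees $T_1,T_2,\dots$. The collections $\mathcal H_i=\{K\in\mathcal L:T_i(K)\subseteq K\}$ satisfy $D_{\mathcal H_i}(m)\le q(m-1)$.

Conversely, split each $\mathcal H_i$ according to the first element of the language, and use that element as $w_0$. Run the decision trees for $m=2,4,8,\dots$ in turn. We may assume that every leaf lists $m$ distinct strings.

For $n\ge1$, take $k$ with $n<2^k\le2n$. Let $w_n$ be the first string returned for $m=2^k$ that is not among $w_0,\dots,w_{n-1}$. It is determined after at most $c(2+4+\dots+2^k)\le4cn$ queries.

This gives a countable $Q$-adaptive inner-cover for $Q(n)=4cn$. By Theorem 3.5, $4c+1$ queries per round suffice without mistake feedback. $\square$
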